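# SURGE: Optimal Case-Based Deployment-Time Learning Without Coverage Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frozen large language model (LLM) can improve during deployment by reusing its own successful solutions. The existing no-regret theory assumes that the model solves every query with probability bounded away from zero, whichever case it is shown. It therefore says nothing about abilities that memory must first unlock. We remove this assumption, together with all geometric assumptions on the queries. Our benchmark is the success rate that an omniscient agent reaches after building its own memory for $n$ steps. We introduce SURGE (SUrprise-driven Retention with Gradual Eviction), which stores $O(n)$ cases and calls the LLM once per query. Suppose that correct answers are unique and that an online reranker predicts success with cumulative excess log loss $\beta$. Then SURGE has regret $O(\sqrt{nT\beta}+n^2\beta)$ over $T$ steps, and we prove a lower bound matching both terms up to logarithmic factors. The price of not knowing which experiences matter is thus a quadratic slowdown. We also determine the learning time for arbitrary LLMs, whose solutions may inherit features of the retrieved case, and its exponent for prompts containing several cases.

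## 1 Introduction

Guo et al. [1] formulate deployment-time learning as online learning around a frozen LLM. Their agent, CASCADE, retrieves an earlier case, generates a solution, observes a binary reward and stores the solution if it succeeds. They split its regret into a retrieval regret and a coverage gap. The bound on the coverage gap rests on three assumptions: a Lipschitz law of transfer between queries, a lower bound on the query density, and a success probability of at least $p_{\min}>0$ for every query and every retrieved case.

The last assumption makes the case bank fill regardless of what the retriever does. Without it, retrieval determines what can be learned next. An easy case may unlock a harder query, whose solution unlocks another, and an agent that misses one link never sees the rest. Guo et al. list near-zero initial performance, memory growth and forgetting among the matters left open.

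We ask how quickly an agent can learn *everything that case reuse makes learnable*. Let $v_n$ be the best success rate attainable after $n$ steps by an agent that knows the entire instance, but must still earn each case from the query stream. No agent can beat this learning curve. We show that a simple agent follows it with quadratic delay, and that the delay cannot be reduced beyond logarithmic factors.

## 2 Learning from a Self-Generated Case Bank

The available actions in this problem are the agent's past successes, and the value of a case may become visible only many generations later. Searching among all successes is costly, because easy queries flood the bank and the share of useful cases can shrink at every generation. Keeping a uniform sample does not improve that share.

SURGE equalises the rates at which different queries enter the bank. It retains a success with probability inversely proportional to its predicted probability. Up to prediction error, this has two effects, for a time scale $\tau$:

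- Every case enters at least $1/\tau$ times as fast as it would under the best retrieval. The bank therefore keeps pace with an omniscient agent slowed down by a factor $\tau$.
- Cases enter at total rate $O(1/\tau)$. A window of $O(n\tau)$ steps therefore produces only $O(n)$ cases, and older cases can be forgotten.

Exploring $O(n)$ cases costs a slowdown $\tau$ of order $n$, which gives the time scale $n^2$. The agent never has to estimate the future value of a case.

## 3 Results

The table summarises the regret against $Tv_n$, omitting constants and logarithms. If the instance belongs to a known finite class $\mathcal F$, one may take $\beta=\log|\mathcal F|$. *Canonical* instances include all tasks with unique correct answers. The *heritability* $\kappa$ measures how much an accepted solution can depend on the retrieved case. Definitions and exact statements are in Section 5.

| Setting | Upper bound | Lower bound |
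|---|---|---|
| Canonical, black-box LLM | $\sqrt{nT\beta}+n^2\beta$ | matching, whenever below $T$ |
| Arbitrary black-box LLM | $n\sqrt{\kappa T\beta}$ | linear until $T\approx\kappa n^2\beta$ |
| Arbitrary LLM with likelihood access | $\sqrt{\kappa nT\beta}+\kappa n^2$ | not studied |
| Canonical, $k$ cases per prompt | $\sqrt{n^kT\beta}+n^{k+1}\beta$ | linear until $T\approx n^{k+1}$ |

**The cost of building memory.** The term $\sqrt{nT\beta}$ is the regret of an ordinary contextual bandit whose $n$ arms are supplied in advance. Having to generate the arms adds $n^2\beta$. This extra cost does not grow with $T$ or with the depth of the dependencies among cases.

**Both parameters are needed.** If either $\beta$ or $\kappa$ is unrestricted, approaching $v_n$ can take $e^{\Omega(\sqrt n)}$ steps.

**Arbitrary streams.** The main guarantee has a version for every fixed query sequence. The benchmark is then an omniscient agent that practises on a random sample of the recent queries.

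## 4 Discussion

These results replace a minimum level of zero-shot ability by an exact criterion. Given a learnable reranker and finite heritability, no-regret learning is possible precisely when it is possible for an omniscient agent. They also show that forgetting the oldest case is enough, provided that admission depends on surprise.

Several limitations remain. The guarantees are in expectation, depend on the reranker's prediction error, and have not been tested experimentally. For general heritability we match the learning time at constant accuracy, but not the whole regret curve, and $\kappa$ can be very large for free-form solutions. For prompts with several cases we match only the exponent of $n$. Additional structure, such as that assumed in [1], may permit faster rates.

## 5 Methods

### 5.1 Problem Formulation

Queries and solutions range over countable sets, and a case is a pair $(q,a)$. For a set $S$ of cases, write $\mathcal C(S)=S\cup\{\bot\}$, where $\bot$ denotes zero-shot prompting.

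At step $t$, the agent sees $q_t$ and chooses $c_t$, which is either $\bot$ or one of its earlier successful cases. It then observes $a_t\sim p_{\rm LLM}(\cdot\mid q_t,c_t)$ and $r_t=\mathcal R(q_t,a_t)\in\{0,1\}$. Agents may be randomised and may use their whole history. Queries are i.i.d. unless stated otherwise. Put
$$
P(a\mid q,c)=p_{\rm LLM}(a\mid q,c)\,\mathcal R(q,a),\qquad \bar{\mathcal R}(q,c)=\sum_aP(a\mid q,c).
$$

**Benchmark.** Define
$$
v_n=\sup_\pi\mathbb P_\pi(r_{n+1}=1),\qquad R_T(n)=Tv_n-\mathbb E\sum_{t=1}^Tr_t .
$$
The supremum is over all agents, including those designed for the instance. An agent can ignore its first step, so $v_n$ is nondecreasing. We write $v_\infty$ for its limit.

**Definition 1.** An instance is *canonical* if $P(a\mid q,c)=\bar{\mathcal R}(q,c)g(a\mid q)$ for some distributions $g(\cdot\mid q)$. It has *heritability at most* $\kappa$, a positive integer, if
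$$
\sum_a\sup_cP(a\mid q,c)\le\kappa\quad\text{for every }q.
$$

In a canonical instance, the retrieved case affects the chance of success arbitrarily, but does not affect the law of the solution given success. Exact-match tasks are canonical when the answer is what is stored. Canonical instances have heritability at most 1. An instance with at most $\kappa$ accepted solutions per query has heritability at most $\kappa$.

**Predictors.** Given the history and $q_t$, a *success predictor* supplies an estimate $\hat y_t(c)\in[0,1]$ of $\bar{\mathcal R}(q_t,c)$ for each available $c$. An *outcome predictor* supplies a subprobability estimate $\hat P_t(\cdot\mid c)$ of $P(\cdot\mid q_t,c)$, with the missing mass assigned to failure. In the latter case we set $\hat y_t(c)=\sum_a\hat P_t(a\mid c)$.

**Assumption 1.** For a known $\beta\ge1$, the predictor has expected cumulative excess log loss at most $\beta$:
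$$
\mathbb E\sum_{t=1}^T{\rm KL}\big(\text{true law at }(q_t,c_t)\,\big\|\,\text{predicted law}\big)\le\beta .
$$

For a success predictor, this concerns the cross-entropy loss on which the reranker of [1] is trained. If $P$ lies in a finite class $\mathcal F$, the uniform Bayesian mixture satisfies either version with $\beta=\max\{1,\log|\mathcal F|\}$, because its likelihood is at least $1/|\mathcal F|$ times the true likelihood.

### 5.2 SURGE: Surprise-Driven Retention with Gradual Eviction

Set
$$
m=32n,\qquad A=m+1,\qquad \tau=3A+\Big\lceil\tfrac1n\sqrt{AT/\beta}\Big\rceil,\qquad \gamma=H=4n\tau .
$$

**Algorithm 1.** Start with an empty bank $\mathcal M_1$. At step $t$, let $\mathcal C_t=\mathcal C(\mathcal M_t)$.

1. **Retrieve.** Let $b_t$ maximise $\hat y_t$ on $\mathcal C_t$. Draw $c_t\sim p_t$, where
$$
p_t(c)=\frac1{2A+\gamma(\hat y_t(b_t)-\hat y_t(c))}\quad(c\ne b_t),\tag{1}
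$$
and $b_t$ receives the remaining mass, which is at least $1/2$.
2. **Reuse and revise.** Call the LLM and observe $(a_t,r_t)$.
3. **Retain.** Let $\hat z_t=\sum_cp_t(c)\hat y_t(c)$. If $r_t=1$, admit $(q_t,a_t)$ with probability
$$
\alpha_t=\min\Big\{1,\frac2{\tau\hat z_t}\Big\}.\tag{2}
$$
4. **Forget.** Let $\mathcal M_{t+1}$ consist of the cases from the last $m$ admissions. Update the predictor.

Throughout, an admission probability with zero denominator is taken to be 1.

**General solutions.** With heritability at most $\kappa$ and an outcome predictor, use
$$
m=128\kappa n,\quad A=m+1,\quad \tau=4A+\big\lceil\sqrt{AT/(n\beta)}\big\rceil,\quad \gamma=\tau/2,\quad H=4n\tau .
$$
Replace (2) by $\alpha_t(a_t)$, where
$$
\alpha_t(a)=\min\Big\{1,\frac{4\max_{c\in\mathcal C_t}\hat P_t(a\mid c)}{\tau\sum_cp_t(c)\hat P_t(a\mid c)}\Big\}.\tag{3}
$$

### 5.3 Optimal Regret

Below, $C$ is a sufficiently large absolute constant. The upper bounds in Theorems 1, 3 and 4 use Assumption 1 and take $n\ge\log T$. Smaller $n$ are covered by the monotonicity of $v_n$.

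For a fixed query sequence and $t>H$, consider an omniscient agent that starts with an empty bank and is allowed to attempt each of $q_{t-H},\dots,q_{t-1}$ independently with probability $1/\tau$. Let $u_t$ be its largest possible success probability on $q_t$.

**Theorem 1.** *On every canonical instance, Algorithm 1 satisfies*
$$
R_T(n)\le C\big(\sqrt{nT\beta}+n^2\beta\big).
$$
*For an arbitrary fixed query sequence, the same bound holds for $\sum_{t=H+1}^Tu_t-\mathbb E\sum_{t=1}^Tr_t$.*

**Theorem 2.** *Let $n,T,\kappa$ be positive integers and $L=\log(2n\kappa T)$. Suppose $n\ge CL^2$ and $\beta\ge CL$. There are a query distribution and a class $\mathcal F$, with $\log|\mathcal F|\le\beta$ and at most $\kappa$ accepted solutions per query, such that every agent has*
$$
R_T(n)\ge\frac1C\min\Big\{T,\ \frac{\sqrt{nT\beta}}L+\frac{\kappa n^2\beta}{L^5}\Big\}-1
$$
*on some member of $\mathcal F$. The agent may know the distribution and the class, and may use unlimited memory and computation.*

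With $\kappa=1$, Theorem 2 matches Theorem 1. It also gives linear regret at horizons $T=e^{\Omega(\sqrt n)}$, either with $\kappa=1$ and large $\beta$, or with $\kappa=T$ and $\beta=O(\sqrt n)$.

**Theorem 3.** *Suppose the heritability is at most $\kappa$.*

*(a) With an outcome predictor, SURGE with rule (3) satisfies $R_T(n)\le Cn\sqrt{\kappa T\beta}$.*

*(b) If the agent can evaluate $p_{\rm LLM}$, a success predictor suffices to obtain $R_T(n)\le C(\sqrt{\kappa nT\beta}+\kappa n^2)$.*

By Theorems 2 and 3(a), the worst-case horizon needed to bring the average success rate within a small constant of $v_n$ is $\tilde\Theta(\kappa n^2\log|\mathcal F|)$.

For fixed $\beta$ and $\kappa$, the choice $n=\lceil T^{1/3}\rceil$ makes the expected average success rate tend to $v_\infty$. Every agent satisfies $\mathbb Er_t\le v_\infty$. Hence SURGE is no-regret in the sense of [1] whenever any agent is.

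**Theorem 4.** *Allow $k$ cases per prompt, so that $\mathcal C(S)=(S\cup\{\bot\})^k$. On canonical instances, Algorithm 1 with $A=(32n+1)^k$ satisfies*
$$
R_T(n)\le C\big(\sqrt{AT\beta}+nA\beta\big).
$$
*Conversely, suppose $w=\lfloor n/(32k^2)\rfloor\ge2$ and $T\le w^{k+1}$. There is a class of $w^k$ canonical instances on which every agent has worst-case regret $R_T(n)\ge T/8$.*

Our last result concerns agents that keep every success, as CASCADE does. It shows that retrieval regret alone controls coverage.

**Theorem 5.** *On a canonical instance, let an agent keep all its successes. Put $y_t^*=\max_{c\in\mathcal C_t}\bar{\mathcal R}(q_t,c)$ and $R^\rho_T=\mathbb E\sum_{t\le T}(y_t^*-r_t)$. For all $n\ge1$ and $t>4n$,*
$$
\mathbb Ey_t^*\ge v_n-e^{-n}-\frac{R_t^\rho}{\lfloor(t-1)/(4n)\rfloor}.
$$
*In particular, if $R^\rho_T=o(T)$, the expected average success rate tends to $v_\infty$.*

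---

# Supplementary Notes

## A Comparison with Existing Works

**Agents with memory.** The closest work is [1], whose protocol we use. Sarukkai et al. [2] study self-generated examples empirically. Ji et al. [3] prove regret bounds for memory admission when facts arrive from outside and have utility labels that are observed with delay. In our problem, stored cases determine which further cases can exist. Keeping surprising examples is an old idea, going back to Hart [4] and Aha et al. [5]. Our contribution is the inverse-probability rule and its comparison with an omniscient agent's memory.

**Self-improvement.** Liu et al. [6], Rajaraman et al. [7] and Chen and Li [8] analyse curricula and self-play in which the model is trained and the training problems are scheduled, selected or generated. Here the model is frozen and the agent does not control the queries.

**Bandits.** Our comparator builds its own history, in the spirit of policy regret [9]. Rule (1) is inverse-gap weighting [10, 11], and Lemma 3 is a variant of the inequality of Foster and Rakhlin [11]. Section D.1 adapts a standard contextual bandit lower bound [12]. Lemma 6 uses the classical inclusion–exclusion method for limited independence [13]. The main new arguments are Lemmas 1, 4 and 5 and the construction in Section D.2.

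## B Coverage Analysis

Let $n,\tau$ be positive integers and $H=4n\tau$. Consider any agent that admits only successes and whose bank consists of its last $m$ admissions, where $m=\infty$ is allowed.

Let $\lambda_t(a)$ be the probability of admitting $(q_t,a)$ at step $t$, given the history and $q_t$. Define
$$
\lambda_t=\sum_a\lambda_t(a),\qquad P_t^*(a)=\max_{c\in\mathcal C_t}P(a\mid q_t,c),\qquad d_t=\sum_a\Big(\frac{P^*_t(a)}\tau-\lambda_t(a)\Big)_+ .
$$
As before, $y_t^*=\max_{c\in\mathcal C_t}\bar{\mathcal R}(q_t,c)$. Let $N_t$ count the admissions in steps $t-H,\dots,t-1$.

**Lemma 1.** *For $t>H$, and for either a fixed or an i.i.d. stream,*
$$
\mathbb E[u_t-y_t^*]\le\mathbb E\sum_{s=t-H}^{t-1}d_s+\mathbb P(N_t>m).
$$
*For an i.i.d. stream, $\mathbb Eu_t\ge v_n-e^{-n}$.*

*Proof.* Condition on the query sequence. The optimal values of the agent defining $u_t$ satisfy $U_t(S)=\max_{c\in\mathcal C(S)}\bar{\mathcal R}(q_t,c)$ and
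$$
U_s(S)=U_{s+1}(S)+\frac1\tau\max_{c\in\mathcal C(S)}\sum_aP(a\mid q_s,c)\big[U_{s+1}(S\cup\{(q_s,a)\})-U_{s+1}(S)\big].
$$
We have $u_t=U_{t-H}(\emptyset)$. For each fixed $c$, the right side is a convex combination of values of $U_{s+1}$. Backward induction therefore shows that $U_s$ takes values in $[0,1]$ and is nondecreasing in $S$.

Let $S_s$ be the set of cases that the learner admits in steps $t-H,\dots,s-1$. Put $\Phi_s=U_s(S_s)$ if there were at most $m$ such admissions, and $\Phi_s=1$ otherwise.

In the first event, $S_s\subseteq\mathcal M_s$ and $\Phi_{s+1}\ge U_{s+1}(S_{s+1})$. The increments
$$
\phi(a)=U_{s+1}(S_s\cup\{(q_s,a)\})-U_{s+1}(S_s)
$$
lie in $[0,1]$. Hence
$$
\begin{aligned}
\mathbb E[\Phi_{s+1}\mid\text{history}]
&\ge U_{s+1}(S_s)+\sum_a\lambda_s(a)\phi(a)\\
&\ge U_{s+1}(S_s)+\frac1\tau\sum_aP_s^*(a)\phi(a)-d_s\ \ge\ \Phi_s-d_s .
\end{aligned}
$$
In the second event $\Phi_{s+1}=\Phi_s=1$, so the same conclusion holds. Summing over $s$ proves the first claim, since $\Phi_{t-H}=u_t$ and $\Phi_t\le y_t^*+\mathbb I\{N_t>m\}$.

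For the second claim, the number of allowed attempts is binomial with mean $4n$. By the Chernoff bound, it is below $n$ with probability at most $e^{-9n/8}$. Otherwise, any agent $\pi$ can be run on the first $n$ allowed queries and then on $q_t$. These queries are i.i.d., so $\mathbb Eu_t\ge\mathbb P_\pi(r_{n+1}=1)-e^{-n}$. Take the supremum over $\pi$. ∎

**Lemma 2.** *Suppose $\lambda_s\le K/\tau+\xi_s$ for all $s$, with $K\ge1$ and $\xi_s\ge0$. If $m=8Kn$, then*
$$
\mathbb P(N_t>m)\le e^{-n}+\mathbb E\sum_{s=t-H}^{t-1}\xi_s .
$$

*Proof.* Using fresh randomness, mark an admission at step $s$ with probability $\min\{1,K/(\tau\lambda_s)\}$. The probability that the window contains an unmarked admission is at most $\mathbb E\sum_s\xi_s$.

Each step produces a marked admission with conditional probability at most $K/\tau$. Their number $N'$ therefore satisfies $\mathbb E2^{N'}\le(1+K/\tau)^H\le e^{4Kn}$. Markov's inequality gives $\mathbb P(N'>8Kn)\le(e/4)^{4Kn}\le e^{-n}$. ∎

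*Proof of Theorem 5.* Take $m=\infty$ and $\tau=\lfloor(t-1)/(4n)\rfloor$. Let $z_s\le y_s^*$ be the conditional success probability at step $s$. Since the instance is canonical,
$$
d_s=(y_s^*/\tau-z_s)_+\le(y_s^*-z_s)/\tau .
$$
Lemma 1 gives the stated inequality. If $R_T^\rho=o(T)$, let $t\to\infty$ and then $n\to\infty$ to obtain $\liminf_t\mathbb Ey_t^*\ge v_\infty$. The last claim follows from $\sum_{t\le T}\mathbb Er_t=\sum_{t\le T}\mathbb Ey_t^*-R_T^\rho$ and $\mathbb Er_t\le v_\infty$. ∎

## C Regret Analysis of SURGE

### C.1 Preliminary

Write $y_t(c)=\bar{\mathcal R}(q_t,c)$ and $z_t=\sum_cp_t(c)y_t(c)$. For a success predictor, define
$$
e_t=\sum_cp_t(c)\Big(\sqrt{y_t(c)}-\sqrt{\hat y_t(c)}\Big)^2 .
$$
For an outcome predictor, define $e_t=\sum_ae_t(a)$, where
$$
e_t(a)=\sum_cp_t(c)\Big(\sqrt{P(a\mid q_t,c)}-\sqrt{\hat P_t(a\mid c)}\Big)^2 .
$$
The second definition dominates the first, by the triangle inequality in $\ell_2$.

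Probability vectors satisfy $\sum_i(\sqrt{x_i}-\sqrt{x'_i})^2\le{\rm KL}(x\|x')$. Numbers in $[0,1]$ satisfy $|x-x'|\le2|\sqrt x-\sqrt{x'}|$. For both kinds of predictor, it follows that
$$
\mathbb E\sum_te_t\le\beta,\qquad\sum_cp_t(c)\big(y_t(c)-\hat y_t(c)\big)^2\le4e_t.\tag{4}
$$
We also use the elementary implication
$$
(\sqrt x-\sqrt{x'})^2\le e\quad\Longrightarrow\quad x\le2x'+2e\ \text{ and }\ x'\le2x+2e.\tag{5}
$$

### C.2 Retrieval and Retention

We omit the index $t$ in the next three proofs.

**Lemma 3.** *If $|\mathcal C_t|\le A$, rule (1) gives $y_t^*-z_t\le3A/\gamma+2\gamma e_t$.*

*Proof.* Let $\Gamma(c)=\hat y(b)-\hat y(c)$, and let $c^*$ maximise $y$. Then
$$
y^*-z=\sum_cp(c)\Gamma(c)+\big[y(c^*)-\hat y(c^*)-\Gamma(c^*)\big]+\sum_cp(c)\big(\hat y(c)-y(c)\big).
$$
The first term is at most $(A-1)/\gamma$. By (4) and (1),
$$
y(c^*)-\hat y(c^*)\le2\sqrt{\frac e{p(c^*)}}\le\gamma e+\frac1{\gamma p(c^*)}\le\gamma e+\frac{2A}\gamma+\Gamma(c^*).
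$$
This includes the case $c^*=b$, since $p(b)\ge1/2$. The last term is at most $2\sqrt e\le\gamma e+1/\gamma$. ∎

**Lemma 4.** *On a canonical instance, Algorithm 1 satisfies $d_t\le e_t$ and $\lambda_t\le4/\tau+2e_t$.*

*Proof.* We have $\lambda=\alpha z$. Since the instance is canonical, $d=(y^*/\tau-\lambda)_+$. The triangle inequality gives $(\sqrt z-\sqrt{\hat z})^2\le e$. By (5),
$$
\lambda\le2\alpha\hat z+2e\le4/\tau+2e.
$$

If $\hat z\ge2/\tau$, then (5) also gives $\lambda\ge\alpha\hat z/2-e=1/\tau-e$, so $d\le e$.

If $\hat z<2/\tau$, then $\alpha=1$ and $\hat y(b)\le2\hat z<4/\tau$. Every $c$ then satisfies
$$
p(c)\ge\frac1{2A+4\gamma/\tau}=\frac1{2A+16n}\ge\frac1\tau .
$$
Thus $\lambda=z\ge y^*/\tau$ and $d=0$. ∎

**Lemma 5.** *With heritability at most $\kappa$, SURGE with rule (3) satisfies $d_t\le3e_t$ and $\lambda_t\le16\kappa/\tau+18e_t$.*

*Proof.* Here $p(c)\ge1/(2A+\gamma)\ge1/\tau$ for every $c$. Let $z(a)$ and $\hat z(a)$ be the $p$-averages of $P(a\mid q,\cdot)$ and $\hat P(a\mid\cdot)$. Let $\hat P^*(a)=\max_c\hat P(a\mid c)$. Then
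$$
\Big(\sqrt{z(a)}-\sqrt{\hat z(a)}\Big)^2\le e(a),\qquad\Big(\sqrt{P^*(a)}-\sqrt{\hat P^*(a)}\Big)^2\le\tau e(a).
$$
Since $\lambda(a)=\alpha(a)z(a)$, two applications of (5) give
$$
\lambda(a)\le8\hat P^*(a)/\tau+2e(a)\le16P^*(a)/\tau+18e(a).
$$
If $\alpha(a)=1$, then $\lambda(a)=z(a)\ge P^*(a)/\tau$. Otherwise, (5) gives
$$
\lambda(a)\ge2\hat P^*(a)/\tau-e(a)\ge P^*(a)/\tau-3e(a).
$$
Sum over $a$ and use $\sum_aP^*(a)\le\kappa$. ∎

### C.3 Proof of the Upper Bounds

Suppose $d_t\le k_1e_t$, $\lambda_t\le K/\tau+k_2e_t$ and $m=8Kn$. Each step belongs to at most $H$ windows, and $Te^{-n}\le1$. Lemmas 1–3 and (4) therefore give
$$
\sum_{t=H+1}^T\mathbb Eu_t-\mathbb E\sum_{t=1}^Tr_t\le1+(k_1+k_2)H\beta+\frac{3AT}\gamma+2\gamma\beta.\tag{6}
$$
For i.i.d. queries, Lemma 1 shows that $R_T(n)$ exceeds the left side by at most $H+1$.

*Proof of Theorem 1 and the upper bound in Theorem 4.* By Lemma 4, we may use $(K,k_1,k_2)=(4,1,2)$ and $\gamma=H=4n\tau$. Both regrets are then at most
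$$
2+24n\tau\beta+\frac{3AT}{4n\tau}=O\big(nA\beta+\sqrt{AT\beta}\big).
$$
The only properties of $\mathcal C$ used in the lemmas are monotonicity and $|\mathcal C_t|\le A$. The argument therefore covers every $k$. ∎

*Proof of Theorem 3(a).* By Lemma 5, we may use $(K,k_1,k_2)=(16\kappa,3,18)$ and $\gamma=\tau/2$. This gives
$$
R_T(n)=O(n\tau\beta+AT/\tau)=O\big(nA\beta+\sqrt{nAT\beta}\big).
$$
Now use $R_T(n)\le T$, the inequality $\min\{T,nA\beta\}\le\sqrt{nAT\beta}$, and $A=O(\kappa n)$. ∎

*Proof of Theorem 3(b).* Set $m=8\kappa n$, $\tau=A=m+1$ and $H=4n\tau$. For the first $H$ steps, take $p_t$ uniform on $\mathcal C_t$. Admit a successful solution $a$ with probability
$$
\frac{\max_{c\in\mathcal C_t}p_{\rm LLM}(a\mid q_t,c)}{\tau\sum_cp_t(c)\,p_{\rm LLM}(a\mid q_t,c)}\le1 .
$$
The factor $\mathcal R(q_t,a)$ is common to all $c$, so $\lambda_t(a)=P_t^*(a)/\tau$ exactly. Lemmas 1 and 2 give $\mathbb Ey^*_{H+1}\ge v_n-2e^{-n}$.

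Now freeze the bank and use (1) with $\gamma=\sqrt{AT/\beta}$. The queries are i.i.d., so $\mathbb Ey_t^*=\mathbb Ey_{H+1}^*$ for all $t>H$. Lemma 3 yields $R_T(n)\le H+2+5\sqrt{AT\beta}$. ∎

## D Lower Bound Analysis

In all constructions, the LLM fails by producing one fixed rejected string. Let $\bar v=\mathbb E_q\sup_c\bar{\mathcal R}(q,c)$. If $v_n\ge\bar v-1/T$, then
$$
R_T(n)\ge\sum_{t=1}^T\mathbb E\Big[\sup_c\bar{\mathcal R}(q_t,c)-\bar{\mathcal R}(q_t,c_t)\Big]-1,\tag{7}
$$
and every summand is nonnegative. We give one construction for each term of Theorem 2. The theorem follows by choosing the construction with the larger bound.

### D.1 The Cost of Retrieval

Let $w=\lfloor n/(2L)\rfloor\ge2$, $G=\lfloor\beta/L\rfloor\ge1$ and $\varepsilon=\frac14\min\{1,\sqrt{Gw/T}\}$. Every query has one accepted solution.

With probability $1/2$, the query is uniform among $w$ seeds, which are always solved. Otherwise it is uniform among $G$ tests. Test $x$ has a secret seed $i_x$. It is solved with probability $1/2+\varepsilon$ when the case of that seed is retrieved, and with probability $1/2$ otherwise.

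There are $w^G\le e^\beta$ instances. All seeds appear within $n$ steps except with probability $we^{-n/(2w)}\le1/T$, so (7) applies.

Draw the secrets independently and uniformly. Fix a test $x$ and the other secrets. Let $\mathbb P_i$ be the law of the history when $i_x=i$, and let $\mathbb P_0$ be the law when $x$ has no favoured seed. The chain rule and ${\rm KL}(\frac12\|\frac12+\varepsilon)\le4\varepsilon^2$ give
$$
\sum_{i=1}^w{\rm KL}(\mathbb P_0\|\mathbb P_i)\le4\varepsilon^2\,\frac T{2G}.
$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\varepsilon\sqrt{T/(Gw)}\le1/4$.

Given $q_t=x$, the agent therefore retrieves the secret seed with probability at most $1/w+1/4\le3/4$. By (7), its average regret is at least
$$
T\varepsilon/8-1=\Omega\big(\min\{T,\sqrt{nT\beta}/L\}\big)-1 .
$$

### D.2 The Cost of Building Memory

We construct a chain of useful cases, called *keys*. Retrieving a key gives the same observable success rate as retrieving any other case, but only keys produce further keys. The share of keys halves at each level. To keep the class small, we choose the keys using limited independence.

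**Lemma 6.** *Let $\mu$ be a positive integer and $0<\delta\le1/2$. Suppose a randomised adaptive procedure reads at most $\mu/\delta$ bits from an array. Its output laws under independent ${\rm Bernoulli}(\delta)$ bits and under $30\mu$-wise independent ${\rm Bernoulli}(\delta)$ bits differ by at most $0.06$ in total variation.*

*Proof.* Fix the procedure's randomness. We obtain a decision tree, which we may assume reads no bit twice. Consider a leaf that requires $i\le20\mu$ ones and $z$ zeros. Under independent bits, its probability is $\delta^i(1-\delta)^z$.

Under limited independence, the Bonferroni inequalities show that its probability is at least
$$
\delta^i\sum_{j=0}^{10\mu-1}(-1)^j\binom zj\delta^j\ \ge\ \delta^i\Big[(1-\delta)^z-\binom z{10\mu}\delta^{10\mu}\Big].
$$
Since $z\delta\le\mu$, we have $(1-\delta)^z\ge e^{-2\mu}$ and $\binom z{10\mu}\delta^{10\mu}\le(e/10)^{10\mu}\le e^{-13\mu}$. Each such leaf thus keeps at least a fraction $1-e^{-11}$ of its probability.

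Under independent bits, the expected number of ones read is at most $\mu$. These leaves therefore have total probability at least $0.95$, which proves the claim. ∎

**Parameters.** At the cost of a factor two, assume $\kappa=2^\ell$. Put $D=\lceil\log_2(2T)\rceil$ and $J=\ell+D+1$. Let $w$ be the largest power of two with
$$
32w(D+1)J\le n.
$$
For large $C$, we have $w\ge16$ and $w=\Omega(n/L^2)$. Put
$$
\delta=\frac1{w\kappa},\qquad\theta=1-(1-\delta)^\kappa\le\frac1w,
$$
and let $X$ be a set of size $1100Dw^2T^2$.

**Queries.** With probability $1/2$, the query is a fixed *target*. Otherwise, choose a level $j\in\{0,\dots,D\}$ uniformly and issue the query $(j,x)$. Here $x$ is uniform in $[w]$ if $j=0$, and uniform in $X$ if $j\ge1$. For every query, the accepted solutions are the $\kappa$ strings in $\{0,1\}^\ell$.

**Keys.** Level 0 has one key $\sigma$, chosen uniformly from its $w\kappa$ cases. For $j\ge1$, the case $((j,x),a)$ is a key if $h(j,x,a)=1$. The array $h$ is independent of $\sigma$ and has $30\mu$-wise independent ${\rm Bernoulli}(\delta)$ entries. Call a query *fertile* if it has a key solution.

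To construct $h$, embed its index set in the smallest binary field with at least $D|X|\kappa$ elements. Evaluate a uniformly random polynomial of degree below $30\mu$, and test membership in a fixed subset of density $\delta$. The logarithm of the number of pairs $(\sigma,h)$ is $O(\mu L)$. We can therefore choose an integer $\mu\ge1$, with $\mu=\Omega(\beta/L)$, that makes this logarithm at most $\beta$.

**The LLM.** It follows four rules, and fails whenever a rule specifies no output.

1. *Level 0.* If the retrieved case has level 0 and solution $(a_1,\dots,a_\ell)$, it outputs $(a_2,\dots,a_\ell)$ followed by a fair bit. Otherwise it outputs $0^\ell$. When $\ell=0$, it always outputs the unique accepted solution.
2. *Level $j\ge1$, with a key of level $j-1$ retrieved.* If the query is fertile, it outputs a uniform key solution. Otherwise, with probability $\theta/(1-\theta)$, it outputs a uniform accepted solution.
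3. *Level $j\ge1$, with anything else retrieved.* With probability $2\theta/(1-\delta)\le3/w$, it draws a uniform accepted solution. It outputs this solution if it is not a key.
4. *Target.* It outputs $0^\ell$ if the retrieved case is a key of level $D$.

Call $h$ *good* if at least a fraction $1/(2w)$ of the queries in each level $j\ge1$ are fertile. Let $\mathcal F$ consist of the instances with good $h$.

**Lemma 7.** *The array $h$ is good with probability at least $0.9$. Every instance in $\mathcal F$ satisfies $v_n\ge\bar v-1/T$.*

*Proof.* Fix a level $j\ge1$. Let $f_x$ count the key solutions of $(j,x)$, and put
$$
Y_x=f_x-\binom{f_x}2\le\mathbb I\{f_x\ge1\}.
$$
By four-wise independence, the $Y_x$ are uncorrelated and
$$
\mathbb EY_x\ge\frac1w-\frac1{2w^2}\ge\frac7{8w},\qquad\mathbb EY_x^2\le\mathbb Ef_x^4\le15 .
$$
The last bound holds for any binomial variable with mean at most 1. By Chebyshev's inequality, the average of the $Y_x$ is below $1/(2w)$ with probability at most $107w^2/|X|$. A union bound over the $D$ levels proves the first claim.

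An omniscient agent first obtains a level-0 case with solution $0^\ell$. It then shifts in the bits of the solution of $\sigma$, one at a time. It completes the last of these $\ell+1$ stages on the query of $\sigma$. Finally it obtains a key at each of the levels $1,\dots,D$ in turn.

There are $J$ stages. At every step, the current stage is completed with conditional probability at least $1/(4w(D+1))\ge8J/n$. By the Chernoff bound, all stages are completed within $n$ steps except with probability $e^{-J}\le1/T$. A key from each level, together with $\bot$, attains $\sup_c\bar{\mathcal R}(q,c)$ for every $q$. ∎

**Lemma 8.** *Let $T_0=\min\{T,\lfloor\mu w^2\kappa/40\rfloor\}$. For random $(\sigma,h)$, any agent produces a key of level $D$ within $T_0$ steps with probability at most $0.18$.*

*Proof.* Modify the instance so that the target always fails. The two instances agree until the first key of level $D$ is produced, so the probability in question is unchanged.

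Simulate $T_0$ steps, reading $h$ only as follows. Rule 2 reads the $\kappa$ bits of the current query. Rule 3 reads one bit if it draws a solution, and none otherwise. The simulator draws $\sigma$ itself and has read the bit of every case produced at a positive level. It therefore always knows which rule applies.

First suppose that the bits are fully independent. The probability that a query of positive level repeats is at most $T^2/(2|X|)<0.01$. Condition on a query sequence with no such repetition. The bits of each positive-level query are then independent of the past, and the two rules behave as follows.

- Rule 2 succeeds with probability $\theta+(1-\theta)\frac\theta{1-\theta}=2\theta$. Given success, the new case is a key with probability $1/2$. By symmetry, its solution is uniform whether or not it is a key.
- Rule 3 succeeds with probability $2\theta$. Given success, the solution is uniform and the new case is not a key.

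The observed outcome has the same law under both rules, and rule 1 does not involve $\sigma$. We may therefore generate the agent's entire history first, and then independently draw $\sigma$ and one fair coin per step. A case of level $j\ge1$ is a key exactly when it was produced from a key of level $j-1$ and its own coin shows heads.

Given the history, each case of level $j$ is thus a key with probability at most $\delta2^{-j}$. This has two consequences.

First, the expected number of level-$D$ keys produced is at most
$$
T_0\cdot2\theta\cdot\delta2^{-D}\le2/w^2<0.01 .
$$
Second, each step retrieves a key with probability at most $\delta$. The expected number of bits read per step is therefore at most $\kappa\delta+3/w=4/w$. Since $\mu/\delta\ge40T_0/w$, more than $\mu/\delta$ bits are read with probability at most $0.1$.

Now stop the simulator if it is about to exceed $\mu/\delta$ reads. With independent bits, it stops or produces a level-$D$ key with probability at most $0.12$. By Lemma 6, the corresponding probability with the actual array $h$ is at most $0.18$. This event contains the event in the statement. ∎

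*Proof of Theorem 2.* Draw $(\sigma,h)$ conditionally on $h$ being good. By Lemmas 7 and 8, the agent obtains a level-$D$ key within $T_0$ steps with probability at most $0.18/0.9=0.2$. Without such a key it fails on the target, whereas the best case solves the target with certainty.

Each of the first $T_0$ summands in (7) thus averages at least $0.4$. Some member of $\mathcal F$ satisfies
$$
R_T(n)\ge0.4\,T_0-1=\Omega\big(\min\{T,\kappa n^2\beta/L^5\}\big)-1 .
$$
Together with Section D.1, this proves the theorem. ∎

### D.3 Prompts with Several Cases

*Proof of the lower bound in Theorem 4.* Every query has one accepted solution, and there is a secret $(x_1,\dots,x_k)\in[w]^k$. The queries are as follows.

- Each seed $(i,x)\in[k]\times[w]$ has probability $1/(4kw)$ and is always solved.
- A bridge has probability $1/(4w)$. It is solved exactly when the prompt consists of the cases of $(1,x_1),\dots,(k,x_k)$.
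- A target has probability $1/2$. It is solved exactly when the prompt contains the bridge case.
- The remaining probability belongs to a query that is never solved.

An omniscient agent obtains the bridge case in expected time at most $4k^2w+4w\le n/4$. Markov's inequality gives $v_n\ge\frac14+\frac12\cdot\frac34=\frac58$.

Now draw the secret uniformly. Until it first solves the bridge, an agent behaves as it would if the bridge always failed, and that behaviour is independent of the secret. It therefore solves the bridge within $T$ steps with probability at most $T/(4w^{k+1})\le1/4$. For every $t\le T$,
$$
\mathbb Er_t\le\frac14+\frac1{4w}+\frac18\le\frac12 .
$$
Hence $R_T(n)\ge T/8$ for some secret. ∎
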